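# Which Büchi Automaton? A Sound and Complete Comparison of Automata for Semi-algebraic LTL Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based LTL verification searches for a ranking function on the product of a polynomial program with a Büchi automaton. We show that the existence of such a witness depends on the automaton chosen for the formula, and we determine how. For existential witnesses that are piecewise polynomial or semi-algebraic, an automaton $B$ certifies every program that $A$ certifies if and only if $B$ *window-simulates* $A$, a purely automata-theoretic condition. Deciding this is EXPTIME-complete. For the same witnesses, an ω-regular specification has a best automaton exactly when it is the intersection of a safety and a co-safety property. With one polynomial per location, it has one exactly when it is both safety and co-safety. For piecewise polynomial or semi-algebraic universal witnesses, equivalent deterministic automata can be compared in polynomial time.

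## 1 Introduction

***Büchi Ranking Functions.*** Chatterjee et al. [7] prove and refute LTL properties by translating a formula to a Büchi automaton and finding a ranking function on its product with the program. Their existential and universal Büchi ranking functions (EBRFs and UBRFs) are complete for every automaton with the right language, provided it is deterministic in the universal case. Their algorithm, however, searches for *polynomial* witnesses on one given product. This raises a question: *which automaton should one use?*

***Example.*** Consider $\mathsf{GF}\,a\wedge\mathsf{GF}\,b$ over the letters $a,b$. The following program starts at $l_a$ with $(x,y,n)=(0,1,0)$. It emits $a$ at $l_a$ and $b$ at $l_b$.

```
la: if x >= 1 then (x,y) := (x-1,2y); goto la   else goto lb
lb: if y >= 1 then y := y-1; goto lb            else (x,y,n) := (n+1,1,n+1); goto la
```

Let $N_{ab}$ be the usual deterministic automaton. State $0$ waits for $a$, state $1$ waits for $b$, and state $2$ is accepting and moves like state $0$. With the invariant $x,y,n\ge0$, the product has this linear witness:

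| | state 0 | state 1 | state 2 |
|---|---|---|---|
| $l_a$ | $x+3$ | $x+2$ | $0$ |
| $l_b$ | $y+n+5$ | $1$ | $0$ |

Swapping the two conjuncts gives the automaton $N_{ba}$. For each integer $n\ge2$, its product reaches $l_a$ with values $(n-2,4,n)$ in state $0$. The next accepting state is then more than $2^n$ steps away. Semi-algebraic functions of $n$ grow at most polynomially, so $N_{ba}$ has no semi-algebraic witness.

***Our Contributions.***

- **A complete comparison.** Piecewise polynomial EBRFs transfer from $A$ to $B$ on all polynomial programs exactly when $B$ window-simulates $A$. The same holds for semi-algebraic EBRFs. When the simulation fails, a deterministic three-variable program has a linear witness for $A$ and no semi-algebraic one for $B$ (Theorem 1).
- **Its complexity.** This comparison is EXPTIME-complete, although it quantifies over all programs and all degrees (Theorem 3). Its analogue for UBRFs and equivalent deterministic automata is decidable in polynomial time (Theorem 2).
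- **Two dichotomies.** We determine which specifications have a best automaton, both for these EBRFs (Theorem 4) and for the polynomial EBRF templates of [7] (Theorem 5). For recurrence and progress properties, every automaton can be strictly improved.

***Related Works on Choosing Automata.*** For finite-state model checking, [3,14] study how the choice of automaton affects running time. There, it cannot affect the answer. The closest results to ours order path-complete Lyapunov and barrier certificates [13,2]. In particular, Anand et al. [2] show that graph simulation characterizes the ordering of barrier certificates over all systems and all templates. Those works concern stability and safety. We treat all ω-regular properties for fixed witness classes, where lookahead and the timing of accepting states both matter. Other work strengthens the certificate for a given automaton [12]. To our knowledge, automata have not previously been compared by the ranking functions they admit.

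***Related Works on Simulation.*** Window simulation combines the lookahead of buffered simulation [9] with an acceptance condition between the direct and fair conditions of [8]. Automata that fairly simulate all automata for sublanguages are studied in [5]. Fair simulation does not suffice here, since $N_{ab}$ and $N_{ba}$ fairly simulate each other. Our complexity bounds use Klein and Zimmermann's results on delay games [10], with a pumping argument in the spirit of [11]. Our completeness proof exploits the fact that a semi-algebraic invariant can be forced to contain much more than an orbit, as is familiar from [1].

## 2 Transition Systems, Automata and Witnesses

***Programs.*** A *program* $\mathcal T$ is a polynomial transition system as in [7]. It has finitely many locations, real variables and transitions. Its guards and initial condition are semi-algebraic, its updates are polynomial, and every state has a successor. It is *deterministic* if it has one initial state and all successors are unique.

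Fix a finite alphabet $\Sigma$. A program labels each state $s$ with a letter $\lambda(s)$, and each letter labels a semi-algebraic set. For $\Sigma=2^{\mathtt{AP}}$, this means that the program interprets each proposition as a boolean combination of polynomial inequalities and predicates $at(l)$.

***Automata.*** An *automaton* $A=(Q_A,\Sigma,\delta_A,\iota_A,F_A)$ is a non-deterministic Büchi automaton. A *path* is a sequence of consecutive transitions, infinite unless stated otherwise. A *run* is a path from $\iota_A$. We call $A$ *trim* if an accepting path starts at every state.

The product $\mathcal T\times A$ moves from $(s,p)$ to $(s',p')$ when $s\mapsto s'$ and $p'\in\delta_A(p,\lambda(s))$. The state $(s,p)$ is accepting if $p\in F_A$.

***Witnesses [7].*** A real function $f$ on the product *ranks* a step $u\mapsto u'$ if $f(u')\ge0$ and, unless $u$ is accepting, $f(u')\le f(u)-1$.

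- An *EBRF* is non-negative at some initial state, and ranks some step from every state where it is non-negative.
- A *UBRF* is non-negative at all initial states, and ranks all steps from every state where it is non-negative.

Following ranked steps always yields an accepting path.

***Witness Classes.*** A function is *semi-algebraic* if its graph is. It is *piecewise polynomial* if it is polynomial on each part of a finite semi-algebraic partition. Both classes are closed under finite minima and maxima, semi-algebraic case distinctions, and composition with piecewise polynomial maps. See [4, Ch. 2] for the standard facts we use.

A *polynomial witness*, as in the templates of [7], consists of a semi-algebraic inductive invariant of the product and one polynomial per product location. The EBRF conditions must hold on the invariant. The witness is *linear* if the polynomials are affine and the invariant is a conjunction of linear inequalities. Assigning $-1$ outside the invariant turns a polynomial witness into a piecewise polynomial EBRF. Witnesses are existential unless stated otherwise.

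***Remark.*** If $L(A)\neq\emptyset$, deleting the states with no accepting path does not affect the existence of existential witnesses in any class. Those states can be given the invariant *true* and the value $-1$.

Let $A\cup B$ be the disjoint union with a fresh accepting initial state that copies the outgoing transitions of $\iota_A$ and $\iota_B$. An existential witness for either component gives one for $A\cup B$. Copy the data of the old initial state, and use *true* and $-1$ on the other component.

## 3 Sound and Complete Comparison of Automata

### 3.1 Comparison for Existential Witnesses

A semi-algebraic witness can look a bounded number of steps ahead, by composition with the program's updates. It can also shift accepting visits by a bounded amount. We show that, in general, it can do no more.

**Definition 1 (Window Simulation).** A *$k$-window map* on a set $X$ of paths of $A$ assigns to each $e_0e_1\ldots\in X$, with states $p_0p_1\ldots$, a path of $B$ on the same word, with states $q_0q_1\ldots$, such that:

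- **(W1)** $q_i$ depends only on $e_0\ldots e_{i+k}$.
- **(W2)** If $i\ge k$ and $p_i\in F_A$, then $q_j\in F_B$ for some $j$ with $|i-j|\le k$.

A finite path $\pi$ from $\iota_A$ is *good* if, for some $k$, there is a $k$-window map from the set $[\pi]$ of all runs extending $\pi$ to runs of $B$. We say that $B$ *window-simulates* $A$, written $A\sqsubseteq B$, if every accepting run of $A$ has a good prefix.

Increasing $k$ preserves both conditions, and extensions of good paths are good. For $R\subseteq Q_B$, write $p\sqsubseteq R$ if some window map sends all paths from $p$ to paths starting in $R$.

**Lemma 1.** *Let $\pi$ end in $p$, and let $R$ be the set of states that $B$ reaches on the word of $\pi$. Then $\pi$ is good if and only if $p\sqsubseteq R$.*

*Proof.* In one direction, drop the first $|\pi|$ steps. In the other, prepend a fixed finite run to each state of $R$ and increase $k$ by $|\pi|$. ∎

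The *failure graph* has as vertices the pairs $(p,R)$ with $p\not\sqsubseteq R$. Each transition $(p,a,p')$ gives an edge $(p,R)\to(p',\delta_B(R,a))$ when both ends are vertices. By Lemma 1, $A\not\sqsubseteq B$ exactly when this graph has a path from $(\iota_A,\{\iota_B\})$ that visits $F_A$ infinitely often.

**Theorem 1 (Soundness and Completeness of Window Simulation, Proof in Appendices A and B).** *For a trim automaton $A$ and any automaton $B$, the following are equivalent:*

1. *$A\sqsubseteq B$.*
2. *Every program with a piecewise polynomial EBRF for $A$ has one for $B$.*
3. *Every program with a semi-algebraic EBRF for $A$ has one for $B$.*
4. *Every deterministic three-variable program with a linear witness for $A$ has a semi-algebraic EBRF for $B$.*

The main difficulty is (4)⇒(1). A simulation must answer all continuations, whereas a deterministic program has only one run. We construct a program for which any semi-algebraic witness must also cover unreachable states whose digits encode all continuations.

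### 3.2 Comparison for Universal Witnesses

As in [7], we use UBRFs with complete deterministic automata. Only the timing condition remains.

**Theorem 2 (Universal Soundness and Completeness, Proof in Appendix C).** *For complete deterministic automata $A,B$ with the same language $L$, the following are equivalent and decidable in polynomial time:*

1. *There is a $k$ such that the runs of $A$ and $B$ on every word of $L$ satisfy (W2).*
2. *Every program with a piecewise polynomial UBRF for $A$ has one for $B$.*
3. *Every program with a semi-algebraic UBRF for $A$ has one for $B$.*

## 4 Deciding Window Simulation

***Delay Games.*** Players I and O each produce an infinite word. With *lookahead* $k$, Player O chooses her letter number $i$ after seeing the letters $0,\ldots,i+k$ of Player I. She wins if the pair of words satisfies a given condition. By [10], deciding whether she wins with some constant lookahead is in EXPTIME for conditions given by deterministic parity automata. It is EXPTIME-hard for deterministic safety automata.

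***The Algorithm.*** If $L(A)=\emptyset$, there are no witnesses to transfer. Otherwise, trim $A$ and proceed in three steps.

1. *Building the Games.* For each pair $(p,R)$, Player I plays transitions $e_i=(p_i,a_i,p_i')$ of $A$. Player O plays pairs $(q_i,\mu_i)\in Q_B\times\{1,2,3\}$. She wins if $e_0e_1\ldots$ is not a path from $p$, or if all of the following hold:
   - (G0) $q_0\in R$, and $q_{i+1}\in\delta_B(q_i,a_i)$ for all $i$.
   - (G1) $\mu_{i+1}\ge\mu_i$ unless $q_{i+1}\in F_B$.
   - (G2) If $\mu_i=2$, then $p_i\notin F_A$.
   - (G3) Infinitely many $i$ have $q_i\in F_B$ or $\mu_i=2$.
2. *Solving the Games.* Declare $p\sqsubseteq R$ if Player O wins with some lookahead.
3. *Searching for a Failure.* Answer "No" if the failure graph has a cycle through $F_A$ reachable from $(\iota_A,\{\iota_B\})$. Otherwise answer "Yes".

Intuitively, mode 1 means that $B$ accepted recently, and mode 3 means that it will accept soon.

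**Theorem 3 (Complexity, Proof in Appendix D).** *The algorithm decides the conditions of Theorem 1 in exponential time. The problem is EXPTIME-hard even if $A$ has one state and $L(A)=L(B)=\Sigma^\omega$, with $\Sigma$ part of the input.*

## 5 Best Automata

Fix a class of existential witnesses. An automaton $B$ for $L$ is *best* if every program that has a witness for some automaton for $L$ has one for $B$. To refute a formula $\varphi$, the relevant language is that of $\neg\varphi$.

Safety properties are the closed subsets of $\Sigma^\omega$, and co-safety properties are the open ones.

**Theorem 4 (Semi-algebraic Dichotomy, Proof in Appendix E).** *Let $L$ be ω-regular.*

- *If $L$ is the intersection of a safety and a co-safety property, it has a deterministic automaton that is best for both piecewise polynomial and semi-algebraic EBRFs.*
- *Otherwise, for every automaton $B$ for $L$, some deterministic program has no semi-algebraic EBRF for $B$ but has a linear witness for an equivalent automaton $A_0\cup B$.*

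***Example.*** The reach-avoid formula $\mathsf F p\wedge\mathsf G q$ has a best automaton in the sense of Theorem 4. Its negation has none, and neither do $\mathsf{GF}p$, $\mathsf{FG}p$ and $\mathsf G(p\Rightarrow\mathsf Fq)$.

**Theorem 5 (Polynomial Dichotomy, Proof in Appendix F).** *An ω-regular language $L$ has a best automaton for polynomial witnesses if and only if it is both safety and co-safety. Otherwise, for every automaton $B$ for $L$, some program has no polynomial witness of any degree for $B$ but has a linear witness for an equivalent automaton $A_0\cup B$.*

***Remark.*** Window simulation is necessary for transferring polynomial witnesses, by Theorem 1. It is not sufficient, by Theorems 4 and 5 applied to $\mathsf Gp$.

## 6 Conclusion

The automaton is part of the template. Unless the specification depends only on a bounded prefix, raising the degree of a polynomial EBRF cannot compensate for fixing the automaton in advance. For piecewise polynomial and semi-algebraic EBRFs, window simulation identifies exactly which changes of automaton preserve provability. An exact pairwise comparison for one polynomial per location remains open.

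## A Proof of Theorem 1: Soundness

Each of (2) and (3) implies (4). Here we show that (1) implies both.

***A Counter.*** Given state sequences $(p_i)$ and $(q_i)$ satisfying (W2) with $k\ge1$, set $r_0=0$ and

$$r_{i+1}=\begin{cases}0& q_{i+1}\in F_B,\\ r_i& q_{i+1}\notin F_B,\ r_i=k+1,\ p_i\notin F_A,\\ r_i+1&\text{otherwise.}\end{cases}$$

Then $r_i\le2k+1$ for all $i$. Indeed, suppose $r_t=k+1$ and $r_{t+1}=k+2$. Then $t>k$, $p_t\in F_A$ and $q_{t-k},\ldots,q_t\notin F_B$. By (W2), the counter is reset by time $t+k$.

***Valid Triples.*** Let $f$ be an EBRF for $\mathcal T\times A$ in either class. When $f(u)\ge0$, let $g(u)$ be the successor given by the first enabled transition that $f$ ranks. The map $g$ is piecewise polynomial. The orbit $u,g(u),\ldots$ traces an accepting path $\rho(u)$ of $A$.

Choose an initial $u_0$ with $f(u_0)\ge0$. Take a good prefix $\pi$ of $\rho(u_0)$ and a $k$-window map on $[\pi]$ with $k>|\pi|$. Let $\Gamma$ be the finite set of all triples $(e_i\ldots e_{i+k},q_i,r_i)$ that this map produces, over all runs in $[\pi]$ and all $i$.

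Call $(u,q,r)$ *valid* if $f(u)\ge0$ and $(\eta,q,r)\in\Gamma$, where $\eta$ consists of the first $k+1$ transitions of $\rho(u)$. Validity is a semi-algebraic condition, and $(u_0,\iota_B,0)$ is valid.

Suppose $(u,q,r)$ is valid because of time $i$ on a run $\rho$. Replace the suffix of $\rho$ from time $i$ by $\rho(u)$. The transitions up to $e_{i+k}$ are unchanged. Hence the new run lies in $[\pi]$ and, by (W1), produces the same triple at time $i$. At time $i+1$ it gives a valid triple $(g(u),q',r')$. Here $q'$ is a successor of $q$ on the letter of $u$, and $r'$ obeys the counter rule.

***The Witness.*** On valid triples define

$$H(u,q,r)=\begin{cases}0&q\in F_B,\\ 2k+2-r+f(g^{k+1-r}(u))&q\notin F_B,\ r\le k+1,\\ 2k+2-r&q\notin F_B,\ r>k+1.\end{cases}$$

Let $q\notin F_B$, so that $H(u,q,r)\ge1$. Then $H(g(u),q',r')\le H(u,q,r)-1$. This is clear if $q'\in F_B$. Otherwise there are three cases.

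- If $r\le k$, then $r'=r+1$ and the $f$-term is unchanged.
- If $r=k+1$ and $u$ is not accepting, then $r'=r$ and the $f$-term falls by at least 1.
- Otherwise $r'=r+1>k+1$, and the non-negative $f$-term, if present, disappears.

Let $h(s,q)$ be the minimum of $H((s,p),q,r)$ over the finitely many $(p,r)$ that give a valid triple. Set $h(s,q)=-1$ if there are none. Then $h$ lies in the same class as $f$. Following the successor of a minimizing triple shows that $h$ is an EBRF for $\mathcal T\times B$. ∎

## B Proof of Theorem 1: Completeness

We prove (4)⇒(1). For integers $0\le j\le M/2$, put $v(M,j)=(M-j,\,M^{2^j})$.

**Lemma 2.** *Let $h\colon\mathbb R^3\to\mathbb R$ be semi-algebraic. Let $\nu$ be a function on $\mathbb R^3$ with finitely many values, each taken on a semi-algebraic set. There are $J,D\in\mathbb N$ and a finite $Z\subset\mathbb R$ with the following property. For every compact $K\subset\mathbb R\setminus Z$ there is $M_0\ge2$ such that, for $x\in K$, $M\ge M_0$, $j\le M/2$ and $(c,m)=v(M,j)$:*

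1. *$\nu(x,c,m)$ depends only on $\min(j,J)$ and the component of $\mathbb R\setminus Z$ containing $x$.*
2. *$|h(x,c,m)|\le m^D$.*

*Proof.* Let $P=\sum P_{st}(x)c^sm^t$ be a non-zero polynomial. Take $(t,s)$ lexicographically largest with $P_{st}\ne0$, and call $P_{st}$ the leading coefficient. Suppose $2^j>\deg P$. Since $M/2\le c\le M$, every other monomial $c^{s'}m^{t'}$ of $P$ is at most $(2/M)c^sm^t$.

So, on a compact set avoiding the zeros of $P_{st}$, the value of $P$ has the sign of $P_{st}(x)$ and is bounded away from zero for all large $M$, uniformly in such $j$. The same holds for a non-zero polynomial in $(x,M)$ and its leading coefficient in $M$.

Being semi-algebraic, $h$ satisfies an identity $\sum_{i\le n}P_ih^i=0$ with polynomials $P_i$ and $P_n\ne0$. Apply the observation to $P_n$ and to the non-zero polynomials whose signs determine $\nu$. Choose $J$ with $2^J$ above all their degrees.

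For each $j<J$, the functions $h(x,v(M,j))$ and $\nu(x,v(M,j))$ are semi-algebraic in $(x,M)$. Choose an identity and sign polynomials for each, and apply the two-variable observation.

Let $Z$ contain the zeros of all leading coefficients used. This gives (1). Cauchy's bound $|h|\le1+\max_i|P_i|/|P_n|$ and the inequalities $c\le M\le m$ give (2). ∎

Assume $A\not\sqsubseteq B$. The failure graph gives an accepting run $\alpha\beta^\omega$ with no good prefix, where the cycle $\beta$ starts in $F_A$. Let $e_*$ be the first transition of $\beta$, and let $p_*$ be its target.

***Step 1: The Program.*** The variables $(x,c,m)$ start at $(1,0,0)$. There is one *lasso location* for each position of $\alpha\beta$, labelled with the letter at that position. These locations follow one another as in $\alpha\beta^\omega$. Variables change only at the *head*, which is the first position of $\beta$:

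- If $x\ge1$, set $(x,m):=(x-1,m+2)$ and continue along the lasso.
- If $x\le0$, set $(x,m):=(m,0)$ and continue along the lasso.
- If $0<x<1$, set $c:=m$ and go to the decoder location $p_*$.

There is one *decoder location* for each $p\in Q_A$. Number the transitions of $A$ as $0,\ldots,E-1$ and put $b=2E$. For $0\le x<1$, let $d=\lfloor bx\rfloor$, and let $e$ be transition number $\lfloor d/2\rfloor$. If $0\le x<1$, $c\ge1$ and $e$ leaves $p$, the program emits the letter of $e$, moves to its target, and sets

$$(x,c,m):=\begin{cases}(bx-d,\ m^2,\ m^2)&p\in F_A,\\ (bx-d,\ c-1,\ m^2)&p\notin F_A.\end{cases}$$

Otherwise it keeps its variables and follows the first transition of a fixed shortest non-empty path from $p$ to $F_A$, emitting its letter. As $d$ has finitely many values, this defines a deterministic program $\mathcal T$.

The product $\mathcal T\times A$ has a linear witness with invariant $c\ge0\wedge m\ge0$:

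- At a lasso location paired with its own state of $A$, use the number of steps to the head.
- At the decoder location $p$ paired with $p$, use $|Q_A|\,c+\mathrm{dist}(p,F_A)$.
- Elsewhere, use $-1$.

The conditions hold because the head is accepting and $\mathrm{dist}(p,F_A)<|Q_A|$.

Suppose, for a contradiction, that $\mathcal T\times B$ has a semi-algebraic EBRF $h$. Wherever $h\ge0$, *choose* the first state of $B$ that gives a ranked step. Let $\nu(x,c,m)$ list these choices for all decoder locations $p$ and all $q\in Q_B$, with the entry $\bot$ where $h<0$. Apply Lemma 2 to $\nu$ and $\max_{p,q}|h((p,\cdot),q)|$.

***Step 2: Encoding Paths.*** For $n\ge2$, let $K_n$ be the set of numbers with base-$b$ digits $0.d_0d_1\ldots$ such that, for some *phase* $\phi\in\mathbb Z_n$, the digit $d_t$ is odd exactly when $t+\phi\equiv0\pmod n$. These expansions are not eventually constant, so they are unique. Thus the $K_n$ are pairwise disjoint compact subsets of $(0,1)$.

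Fix $K=K_n$ disjoint from $Z$, and take $M_0$ from Lemma 2. By compactness, for some $\kappa$ the digits $d_0\ldots d_\kappa$ of a point of $K$ determine its component of $\mathbb R\setminus Z$.

A path $\rho=e_0e_1\ldots$ of $A$ from $p$ and a phase $\phi$ determine a code $x(\rho,\phi)\in K$, in which $\lfloor d_t/2\rfloor$ is the number of $e_t$. Let $\langle\rho,\phi,M,j,q\rangle$ denote the product state $((p,x(\rho,\phi),v(M,j)),q)$. Call this tuple *tame* if $M\ge M_0$ and $j\le M/2$. Its *type* is

$$(e_0\ldots e_\kappa,\ \phi,\ \min(j,J),\ q).$$

By Lemma 2, the type of a tame tuple determines whether $h\ge0$ there. If so, we call the type *live*, and it also determines the choice $q'$. Writing $\rho^+=e_1e_2\ldots$, the chosen successor is

$$\langle\rho^+,\phi+1,M^{2^{j+1}},0,q'\rangle\ \text{ if }p\in F_A,\qquad \langle\rho^+,\phi+1,M,j+1,q'\rangle\ \text{ otherwise.}$$

***Step 3: Extracting a Window Map.*** Form a finite graph $G$ on the live types. From $(e_0\ldots e_\kappa,\phi,j,q)$, draw an edge to $(e_1\ldots e_\kappa e,\phi+1,j',q')$ for each transition $e$ that can follow $e_\kappa$. Here $j'=0$ if $e_0$ starts in $F_A$, and $j'=\min(j+1,J)$ otherwise.

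The target is live. To see this, extend $e_0\ldots e_\kappa e$ to an infinite path and take $M$ large enough that both the tuple and its successor are tame.

A live type and a path of $A$ beginning with its transitions therefore determine a path in $G$, and hence a path of $B$. Take $k\ge\max(\kappa,|G|,D)$. Then (W1) holds.

Suppose (W2) fails. Then $G$ has a finite path $\gamma_0\ldots\gamma_{2k}$ that avoids $F_B$, in which the current $A$-state of $\gamma_k$ is accepting. Some vertex repeats among $\gamma_k,\ldots,\gamma_{2k}$. So $\gamma_0\ldots\gamma_k$ extends to an infinite path of $G$ that avoids $F_B$. It spells a path $\rho$ of $A$.

Take a tuple of type $\gamma_0$ with path $\rho$, with $j\le J$ and with $M\ge\max(M_0,2(J+k))$. Put $m_0=M^{2^j}$. Its chosen successors follow this infinite path of $G$ as long as they are tame. They are tame up to time $k$. The next step resets $(M,j)$ to $(m_0^{2^{k+1}},0)$, and $M$ never decreases. So they remain tame up to time $m_0^{2^{k+1}}/2\ge2m_0^D$.

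Throughout this time, $h$ stays non-negative and falls by at least 1 per step. But it starts at a value of at most $m_0^D$, by Lemma 2. This contradiction proves (W2).

***Step 4: Finding a Good Prefix.*** The only run of $\mathcal T$ stays on the lasso. It visits the head with values $(2^i,0,0)$ for every $i$. In the run of $B$ chosen by $h$, some state $q_*$ accompanies infinitely many of these visits. Fix $i_*$ such that $B$ reaches $q_*$ on the word of $\alpha\beta^{i_*}$.

The set $\{y: h((\text{head},y,0,0),q_*)\ge0\}$ is semi-algebraic and unbounded above. It therefore contains $[N,\infty)$ for some integer $N\ge M_0$.

Let $\pi=\alpha\beta^{i_*+N}e_*$, and let $R$ be the set of states that $B$ reaches on its word. For any $x\in K$, start at the head with values $(N+x,0,0)$ and state $q_*$. The program emits the word of $\beta^Ne_*$ and arrives at $(p_*,x,v(2N,0))$. Following the choices of $h$, it arrives with a state of $R$ and with $h\ge0$.

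Thus every finite path $e_0\ldots e_\kappa$ from $p_*$ has a live type $(e_0\ldots e_\kappa,0,0,q)$ with $q\in R$. Step 3 gives $p_*\sqsubseteq R$. By Lemma 1, $\pi$ is a good prefix of $\alpha\beta^\omega$, a contradiction. ∎

## C Proof of Theorem 2

*Soundness.* Assume (1) with $k\ge1$, and let $f$ be a UBRF for $A$ in either class. Let $\Gamma$ consist of the triples $(p_i,q_i,r_i)$ that occur on words of $L$, with the counter of Appendix A. Call $((s,p),q,r)$ valid if $f(s,p)\ge0$ and $(p,q,r)\in\Gamma$.

All initial triples are valid. So are all successors of valid triples. Indeed, $f(s',p')\ge0$ implies that $A$ accepts some word from $p'$, so the extended prefix is again a prefix of a word of $L$.

Let $f_n(u)$ be the maximum of $f$ over the $n$-step successors of $u$. There are finitely many transitions, so $f_n$ lies in the class of $f$. Also $f_{n-1}(u')\le f_n(u)$ whenever $u\mapsto u'$.

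Define $H$ and $h$ as in Appendix A, with $f_n$ in place of $f\circ g^n$. The same three cases now apply to every successor, so $h$ is a UBRF for $B$.

*Completeness.* Suppose (W2) fails on a word of $L$ for $k=|Q_A||Q_B|$. A pair of states repeats on each side of the violating position, within the window. This gives words $u,v_1,u',v_2$ such that $v_1$ and $v_2$ label cycles of both automata, $B$ avoids $F_B$ along $v_1u'v_2$, and $A$ visits $F_A$ along $u'$.

Since $L(A)=L(B)$, neither cycle meets $F_A$. Let $w$ label an accepting lasso of $A$ from the start of the second cycle. Consider this program, with initial condition $x\ge0\wedge y=1$:

```
emit u;   while x >= 1 do (x,y) := (x-1,2y); emit v1 done;
emit u';  while y >= 1 do y := y-1; emit v2 done;   emit w
```

It has a linear universal witness for $A$ with invariant $x,y\ge0$. Up to constants depending on the location, use $|v_1|x$ before the accepting visit in $u'$, then $|v_2|y$, and $0$ along $w$. Use $-1$ at unreachable product locations.

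A UBRF for $B$ must be at least $2^n$ on first reaching the first loop with $(x,y)=(n,1)$. It cannot be semi-algebraic, so (2) and (3) fail.

Hence it suffices to test $k=|Q_A||Q_B|$. A violation can be found in polynomial time by searching the product of $A$ and $B$ with a counter up to $2k$. ∎

## D Proof of Theorem 3

*Upper Bound.* We show that Player O wins the game for $(p,R)$ exactly when $p\sqsubseteq R$.

Given a $k$-window map with $k\ge1$, she plays its states and computes the counter of Appendix A. She plays $\mu_i=1$ if $r_i\le k$. She plays $\mu_i=2$ if $r_i=k+1$ and $p_i\notin F_A$, and $\mu_i=3$ otherwise. Conditions (G0)–(G2) follow directly. If (G3) failed, the counter would eventually increase at every step, but it is bounded.

Conversely, suppose she wins with a fixed lookahead. This is an ω-regular game on a finite arena, so she has a finite-state winning strategy [6]. Let $k$ exceed both the lookahead and the number of configurations, where a configuration records her memory, the pending input and her current output. Her states satisfy (W1).

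If (W2) fails at $i$, then $q_{i-k},\ldots,q_{i+k}\notin F_B$, and $\mu_i\ne2$ by (G2). By (G1), either positions $i-k,\ldots,i$ all have mode 1, or positions $i,\ldots,i+k$ all have mode 3. A configuration repeats in that stretch. Player I can repeat the cycle forever, violating (G3).

Each winning condition has a deterministic Büchi automaton of polynomial size. It remembers the last moves and whether either player has broken a rule. There are exponentially many games, each solvable in exponential time by [10]. The failure graph also has exponential size.

*Lower Bound.* Take a deterministic safety automaton over $\Sigma_I\times\Sigma_O$, whose initial state $\iota$ we may assume to be safe. Put $\Sigma=\Sigma_I\cup\{\#\}$.

Let $B_0$ be its restriction to safe states, projected to $\Sigma_I$, with all states accepting. Add a $\#$-transition from each state to $\iota$. Let $B_1$ and $B_2$ accept the words with finitely many and infinitely many $\#$, respectively. Put $B=B_0\cup B_1\cup B_2$, and let $A$ be the one-state automaton for $\Sigma^\omega$.

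Suppose Player O wins the safety game with some lookahead. She can restart her strategy after every $\#$, replacing the input from the next $\#$ onward by a fixed letter. This gives a window map into $B_0$, so $A\sqsubseteq B$.

Conversely, let $\pi$ be good with a $k$-window map. Extend it so that $|\pi|>k+1$ and it ends in $\#$. By (W1), all answers on $[\pi]$ enter the same component of $B$. By (W2), they are all accepting. That component can only be $B_0$, which is in state $\iota$ after $\pi$. The answers to continuations in $\Sigma_I^\omega$ give Player O a winning strategy with lookahead $k+1$. ∎

## E Proof of Theorem 4

An ω-regular language $L$ has finitely many *residuals* $u^{-1}L=\{w:uw\in L\}$. It is the intersection of a closed and an open set exactly when every word of $L$ has a prefix with a closed residual.

**Lemma 3.** *If an ω-regular language $L'$ is not closed, there are non-empty finite words $y,z$ and an ultimately periodic word $w$ such that $yz^\omega\notin L'$ and $yz^jw\in L'$ for all $j\ge0$.*

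*Proof.* The set $\overline{L'}\setminus L'$ is ω-regular and non-empty, so it contains some $yz^\omega$. By lengthening $y$ and replacing $z$ by a power, we may assume $y^{-1}L'=(yz)^{-1}L'$. This residual is non-empty and ω-regular. Choose $w$ in it. ∎

*Existence.* The case $L=\emptyset$ is trivial. Otherwise let $B$ have the non-empty residuals as states, with initial state $L$ and transitions $X\xrightarrow{a}a^{-1}X$. The closed residuals are accepting. All successors of accepting states are accepting.

By hypothesis, $B$ accepts every word of $L$. Conversely, an accepted word has a suffix in the closure of the corresponding closed residual, so it lies in $L$.

Let $A$ be a trim automaton for $L$. Every accepting run has a prefix $\pi$ whose word has a closed residual. As $A$ is trim, $B$ has a run on the word of every run in $[\pi]$. That run is in $F_B$ from time $|\pi|$ on. So $\pi$ is good, and Theorem 1 shows that $B$ is best.

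*Non-existence.* The words of $L$ with no closed residual form a non-empty ω-regular set. It contains some $uv^\omega$ with $u^{-1}L=(uv)^{-1}L$. Applying Lemma 3 to this residual gives

$$uv^\omega\in L,\qquad uv^iyz^\omega\notin L,\qquad uv^iyz^jw\in L\qquad(i,j\ge0).$$

Given $B$, put $n=|Q_B||z|+1$. The trim automaton $A_0$ reads $u$ and enters an accepting cycle on $v$. It may leave this cycle by reading $y$, pass through $n+1$ gadgets, and accept $w$ along a lasso. Each gadget is a non-accepting cycle on $z$, followed by a path on $zz$ whose midpoint is accepting. Thus $L(A_0)\subseteq L$.

Suppose the accepting run on $uv^\omega$ has a good prefix, with a $k$-window map. Extend that prefix through all the gadgets, taking each $z$-cycle $2k$ times. The first $n$ midpoints are more than $2k$ apart, and lie at least $k$ steps from both ends of the block of $z$'s.

By (W2), the run of $B$ visits $F_B$ at $n$ distinct positions of this block. Two of the visits have the same state and the same position modulo $|z|$. Repeating the segment between them makes $B$ accept some $uv^iyz^\omega$, a contradiction.

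So $A_0\not\sqsubseteq B$. Theorem 1 gives the required program, and its linear witness carries over to $A_0\cup B$. ∎

## F Proof of Theorem 5

*Existence.* By compactness, a non-empty language that is open and closed has the form $U\Sigma^\omega$ with $U\subseteq\Sigma^n$. Let $B$ be the tree of prefixes of $U$, with all states accepting and loops on all letters at depth $n$.

Suppose a program has a run $(l_i,\xi_i)_{i\ge0}$ whose word lies in $L$, and let $(q_i)$ be the run of $B$. Use $-\|x-\xi_i\|^2$ at $(l_i,q_i)$ for $i<n$, use $0$ at depth $n$, and use $-1$ elsewhere. This is a polynomial witness with the invariant *true*. So $B$ is best.

*Non-existence when $L$ is not closed.* Take $y,z,w$ from Lemma 3 and put $j=|Q_B|+1$. The program has one variable $x$, which is initially arbitrary and never changes. It emits $yz^j$. It then emits $w$ if $x\le0$, and $z^\omega$ otherwise.

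Let $A_0$ be a lasso automaton for $yz^jw$ with all states accepting. Using $-x$ at matching product locations and $-1$ elsewhere gives a linear witness.

Suppose $B$ has a polynomial witness, and follow its accepting run. Some state $q$ occurs at two of the positions $|yz^i|$ with $0\le i<j$. It is not accepting, since $yz^\omega\notin L$.

At either of these product locations, every $x\in\mathbb R$ is reachable. The polynomial there takes no value in $[0,1)$, by the ranking condition, and it is non-negative somewhere. By continuity, it is at least 1 everywhere. Taking $x=1$ gives an accepting run of $B$ on $yz^\omega$, a contradiction.

*Non-existence when $L$ is not open.* We adapt the classical argument that an open orthant of $\mathbb R^d$ needs $d$ strict inequalities (cf. [4, §6.5]). Lemma 3, applied to the complement, gives $yz^\omega\in L$ and $yz^jw\notin L$ for all $j$.

Put $d=|Q_B|+1$, and let $a$ be a vector of $d$ distinct primes. List $\{\pm1\}^d\setminus\{\mathbf 1\}$ periodically as $\sigma_0,\sigma_1,\ldots$. Products and powers of vectors are taken coordinatewise.

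The program starts with $x=\sigma_0$, emits $y$, and then emits copies of $z$. At the end of each copy:

- If $x$ has sign vector $\sigma_i$, it chooses between $x:=\sigma_{i+1}\sigma_iax$ and $x:=\sigma_iax$, and starts the next copy.
- If some coordinate is zero, it keeps $x$ and starts the next copy.
- If all coordinates are positive, it emits $w$.

Let $A_0$ consist of $d$ layers, each a lasso automaton for $yz^\omega$ with all states accepting. It may change layer at every step, and starts in a layer $i$ with $(\sigma_0)_i=-1$. Using $-x_i$ at matching locations of layer $i$ and $-1$ elsewhere gives a linear witness.

Suppose $B$ has a polynomial witness. Let $f_q$ be its polynomial at the start of $z$ in state $q$. The accepting run it yields must always make the first choice. So copy number $t$ starts with $x=\sigma_ta^t$ in some state $q_t$. For $t\ge1$, the second choice reaches $x=a^t$ in the same state $q_t$, and no accepting run continues from there. Hence

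$$f_{q_t}(\sigma_ta^t)\ge0>f_{q_t}(a^t)\qquad(t\ge1).$$

Let $Q'$ be the set of states that occur infinitely often among the $q_t$. Distinct monomials have distinct values at $a$. So, for each $q\in Q'$, a single term $c_qx^{\alpha_q}$ dominates $f_q(\sigma a^t)$ as $t\to\infty$, for every sign vector $\sigma$. The right-hand inequality gives $c_q<0$.

Since $|Q'|<d$, the homomorphism $\sigma\mapsto(\sigma^{\alpha_q})_{q\in Q'}$ from $\{\pm1\}^d$ to $\{\pm1\}^{Q'}$ has some $\sigma\ne\mathbf 1$ in its kernel. For large $t$ with $\sigma_t=\sigma$, we obtain $f_{q_t}(\sigma_ta^t)<0$. This contradicts the left-hand inequality.

In both cases $L(A_0)\subseteq L$, so $A_0\cup B$ is an automaton for $L$ with a linear witness. ∎
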